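# One Reduction for the Hardness of Route Planning with a Given Start Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Nikolova, Brand and Karger showed that it is NP-hard to choose a route of least expected cost for a given start time, when arriving too early is penalized. Their proofs use the hardness of approximating longest paths, a separate reduction from Subset Sum, and a numerically solved system of equations for Gamma parameters. We obtain all of their hardness results from one elementary construction on an instance of Hamiltonian Path. It covers simple paths under any cost with a leftmost global minimum, general paths under any cost with a unique global minimum, and Gamma travel times under quadratic and quadratic+exponential costs. It also excludes constant-factor approximation, unless P = NP, in two settings: simple paths when the cost is in addition nonnegative and tends to infinity with earliness, and the Gamma case, even with loops allowed.

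**Keywords:** route planning under uncertainty, non-linear objective, stochastic shortest path, NP-hardness, inapproximability.

## Introduction

A driver with an appointment wants to be neither late nor very early. Nikolova, Brand and Karger (2006), henceforth NBK, model this by a cost $C$ of the arrival time and ask for the path of least expected cost under random travel times. Their main finding is that this problem is NP-hard when the start time is given, although for some of the same costs it is easy when the driver may choose when to leave.

This paper gives a simpler proof of that finding. Charge the driver a fixed amount of time for entering each vertex, and let her leave with exactly enough time to enter every vertex once. With suitable charges, she is punctual precisely when she follows a Hamiltonian path. Stretching all the times makes every other path miss the deadline by a wide margin. This margin gives inapproximability, and it also absorbs the noise in the travel times.

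### Related Work

Expected-cost routing with monotone costs goes back to Loui (1983). De Palma, Hansen and Labbé (1990) proved NP-hardness for a commuter model with arc costs, time-dependent travel times and penalties for early or late arrival. Basagni, Bruschi and Ravasio (1997) proved that detecting a walk of exactly a given length is NP-complete. We do not use these results.

The closest work is NBK, whose hardness proofs have three separate ingredients. For simple paths, they invoke two theorems of Karger, Motwani and Ramkumar (1997) on approximating longest paths, an approach that rests on the PCP theorem. For general paths, they reduce from Subset Sum. For Gamma travel times, they make the variance and the exponential moment exactly equal on all paths, which takes four equations per pair of edges and a numerical solution.

We take from NBK the idea of choosing the start time so that a path of a prescribed length is punctual. Our other tools are standard. The passage from Hamiltonian paths to long simple paths is a textbook reduction, as is scaling to create a gap. The weights in Lemma 1 are a variant of the digit encodings used for knapsack problems (Karp 1972), and counting binary ones to exclude repetitions is folklore. Our contribution is to combine these in one instance, on which neither the longest-path theorems nor the moment equations are needed.

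### Our results

We number our statements as in NBK. Their main result consists of Theorems 2 and 3 and Corollaries 1 and 2. We derive all four from the NP-completeness of Hamiltonian Path alone. The two corollaries come out stronger: Corollary 1 needs no bound on the slope of the cost, and Corollary 2 gains inapproximability. For completeness we also prove their Theorem 1, on optimal start times, without a numerical example. We do not revisit their pseudopolynomial algorithms.

NBK state Theorem 3 as NP-completeness. We prove its hardness part in full generality. Membership in NP is false for arbitrary costs, and Remark 2 proves it under explicit assumptions.

## Problem Statement & Preliminaries

Let $G$ be a directed graph with source $S$ and destination $T\ne S$. A *path* is a walk from $S$ to $T$, and it is *simple* if it repeats no vertex. Edge traversals take independent random times. If $Y_P$ is the total time of path $P$, then its expected cost for start time $t$ is

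$$EC_P(t)=E[C(t+Y_P)].$$

The function $C$ is fixed, and numbers in the input are written in binary.

We use one outside result.

**Hamiltonian Path** (Sipser 2013, Theorem 7.46). *Given a directed graph and two vertices $S,T$, it is NP-complete to decide whether a simple path from $S$ to $T$ visits every vertex.*

### The Cost of a Single Path

The *quadratic+exponential* cost is $C(x)=x^2+\lambda e^{kx}$, with constants $\lambda\ge0$ and $k\in\mathbb R$. The *quadratic* cost is the case $\lambda=0$. Let $\mu_P$ and $s_P$ be the mean and variance of $Y_P$, and put $c_P=\ln E[e^{k(Y_P-\mu_P)}]$. By independence, all three quantities add along a path, and

$$EC_P(t)=(t+\mu_P)^2+s_P+\lambda e^{k(t+\mu_P)+c_P}.\tag{1}$$

The last term is omitted when $\lambda=0$.

### Travel Time Distributions

A normal variable of variance $s$ has $c=k^2s/2$. The Gamma distribution $\gamma(a,b)$, with shape $a$ and width $b$, has mean $ab$, variance $ab^2$, and $E[e^{kY}]=(1-kb)^{-a}$ for $kb<1$. A sum of independent Gamma variables of the same width is Gamma with that width, and the shapes add.

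## Routing with a Free Start Time

The rest of the paper does not depend on this section.

**Theorem 1.** *Suppose the path and the start time are optimized together.*

*(i) Under quadratic cost and any distributions of finite variance, a path of least variance is optimal, so a deterministic shortest path algorithm finds an optimal path.*

*(ii) The same holds under quadratic+exponential cost and normal distributions.*

*(iii) Under the cost $x^2+e^x$, there is a network with Gamma distributions in which no proper subpath of the optimal path is optimal.*

**Proof.** By (1),

$$\min_t EC_P(t)=s_P+h(c_P),\qquad\text{where } h(c)=\min_\tau\,(\tau^2+\lambda e^{k\tau+c}).$$

In (i) we have $h=0$. In (ii), $h$ is nondecreasing and $c_P=k^2s_P/2$. Both claims follow.

In (iii), $h$ is strictly increasing. It is also strictly convex, being an attained partial minimum of the strictly convex function $\tau^2+e^{\tau+c}$. So for $\epsilon>0$, the difference $D(c)=h(c+\epsilon)-h(c)$ is positive and strictly increasing in $c$. Choose $\epsilon$ so small that $D(2)<1$, and choose $\delta$ with $D(1)<\delta<D(2)$.

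Join $S$ to a middle vertex, and that vertex to $T$, each by two parallel edges: a bottom edge with $(s,c)=(1,1)$ and a top edge with $(s,c)=(1-\delta,1+\epsilon)$. Such Gamma edges exist, because $c/s=(-\ln(1-b)-b)/b^2$ takes every value above $1/2$ for $0<b<1$, and the shape then sets $s$.

Replacing a bottom edge of $P$ by a top edge changes the optimal cost by $D(c_P)-\delta$. This is negative for a one-edge trip, where $c_P=1$, and positive for a two-edge trip, where $c_P\ge2$. So the optimal path uses both bottom edges, while each leg alone is best served by its top edge. □

## Routing with a Given Start Time

All the hardness results use the following instance.

Take an instance $(G,S,T)$ of Hamiltonian Path. Delete the edges entering $S$, and name the other vertices $0,\dots,n-1$. Choose positive integer weights $w_0,\dots,w_{n-1}$ with sum $W$, and a positive integer scale $\Delta$.

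> Every edge entering vertex $i$ has mean travel time $\Delta w_i$. The start time is $t=-\Delta W$.

A path that enters each vertex $i$ exactly $m_i$ times has mean arrival time

$$t+\mu_P=\Delta\sum_i(m_i-1)\,w_i.\tag{2}$$

The path is Hamiltonian if and only if every $m_i$ equals $1$.

### Costs with a Global Minimum

In this subsection, travel times are deterministic and $C$ has a leftmost global minimum. As in NBK, start times are specified relative to this minimum, and the minimum value may be used as a threshold. We shift the clock so that the leftmost minimum is at $0$.

**Theorem 2.** *If $C$ has a leftmost global minimum, then finding a simple path of least cost for a given start time is NP-hard, even with unit travel times.*

**Proof.** Take $w_i=1$ and $\Delta=1$. A simple path has all $m_i\le1$. By (2), it arrives at time $0$ if it is Hamiltonian, and earlier otherwise. Every earlier arrival costs more than $C(0)$. So if a Hamiltonian path exists, every optimal simple path is Hamiltonian. □

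**Corollary 1.** *Suppose also that $C\ge0$ and $C(x)\to\infty$ as $x\to-\infty$. Unless P = NP, no polynomial-time algorithm finds a simple path within a constant factor of the least cost, for a given start time before the minimum of $C$.*

**Proof.** Given a factor $\alpha\ge1$, take $w_i=1$ and choose $\Delta$ so that $C(x)>\alpha C(0)$ for all $x\le-\Delta$. By (2), a Hamiltonian path costs $C(0)$, and every other simple path costs more than $\alpha C(0)$. So an $\alpha$-approximation returns a Hamiltonian path whenever one exists. □

**Remark 1.** NBK assume that $C$ is positive and that its slope to the left of the minimum is at most some negative constant. This implies the hypothesis of Corollary 1. To have unit travel times here as well, subdivide each edge into $\Delta$ edges.

If loops are allowed, a path might make up for a skipped vertex by repeating another. The following weights prevent this.

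**Lemma 1.** *Let $w_i=2^n+2^i$ for $0\le i<n$. If nonnegative integers $m_i$ satisfy $\sum_i m_iw_i=W$, then every $m_i$ equals $1$.*

**Proof.** Since $W=(n+1)2^n-1$ and each $w_i>2^n$, we have $\sum_i m_i\le n$. Also $\sum_i m_i2^i\equiv-1\pmod{2^n}$, so this sum has at least $n$ ones in binary. A sum of $r$ powers of two has at most $r$ ones, and fewer if a power is repeated, since two equal powers merge into one. Hence our sum has exactly $n$ terms, all distinct. □

With these weights, (2) gives:

$$\text{A Hamiltonian path has } t+\mu_P=0,\text{ and every other path has } |t+\mu_P|\ge\Delta.\tag{3}$$

**Theorem 3.** *If $C$ has a unique global minimum, then it is NP-hard to decide, given $t$ and $K$, whether some path has $EC_P(t)\le K$. This holds whether or not paths must be simple.*

**Proof.** Use the weights of Lemma 1, which have $n+1$ bits, with $\Delta=1$ and $K=C(0)$. A path costs at most $K$ exactly when it arrives at time $0$. By (3), this happens exactly when it is Hamiltonian. □

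**Remark 2 (membership in NP).** Assume that $EC_P(t)\le K$ can be tested in polynomial time from the number of times $P$ uses each edge. If paths are simple, or otherwise limited to polynomially many edges, then the path is a certificate and the problem is in NP.

The same is true for unrestricted paths if travel times are nonnegative with rational means and $C(x)\ge\beta x-\beta'$ for constants $\beta>0$ and $\beta'$. Indeed, a witness then has $\mu_P\le(K+\beta')/\beta-t$. A witness with fewest edges contains no cycle of mean zero, so each block of $n+1$ consecutive edges contributes at least the smallest positive edge mean. It therefore has at most exponentially many edges. Its edge multiplicities form a short certificate, and Euler's degree and connectivity conditions verify that they describe a path. In all these cases, the problem in Theorem 3 is NP-complete.

Some such assumptions are necessary. Let $C(0)=0$. For integers $j\ge1$ and $m\ge2$, let $C(j+1/m)=1$ if Turing machine $m$ halts within $\log_2j$ steps. Let $C=2$ elsewhere. This cost has a unique minimum and is computable in polynomial time on rationals. Take a unit loop at $S$, a unit edge to $T$, $t=1/m$ and $K=1$. A path of cost at most $K$ exists if and only if machine $m$ halts, so the problem is undecidable.

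### Stochastic Travel Times

By (1), a path whose mean arrival time misses the deadline by $\Delta$ costs at least $\Delta^2$, whatever its noise. So we need only an upper bound on the cost of a Hamiltonian path.

**Corollary 2.** *Let $C(x)=x^2+\lambda e^{kx}$ with fixed $\lambda\ge0$ and $k\in\mathbb R$, and let all travel times be Gamma distributed. There is a constant $K$ such that it is NP-hard to decide whether some path has $EC_P(t)<K$ for a given $t$. Unless P = NP, there is also no polynomial-time constant-factor approximation. Both claims hold whether or not paths must be simple.*

**Proof.** Let $\alpha\ge1$ be constant. Fix integers $\kappa\ge|k|$, $K>1+\lambda e^{k^2}$ and $\Delta>\sqrt{\alpha K}$. Use the weights of Lemma 1, and put

$$L=\Delta W,\qquad b=\frac1{L+\kappa}.$$

Give each edge entering $i$ the distribution $\gamma(\Delta w_i/b,\,b)$, which has the required mean. All parameters are rational with $O(n)$ bits, and $1-kb\ge1-\kappa b=Lb>0$.

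By (1) and (3), a non-Hamiltonian path costs at least $\Delta^2>\alpha K$.

A Hamiltonian path has $Y_P\sim\gamma(L/b,b)$, so $s_P=Lb\le1$. Using $\ln x\le x-1$,

$$c_P=\frac Lb\ln\frac1{1-kb}-kL\;\le\;\frac{kL}{1-kb}-kL\;=\;\frac{k^2Lb}{1-kb}\;\le\;k^2.$$

By (1) and (3), its cost is at most $1+\lambda e^{k^2}<K$.

Thus either the threshold test or an $\alpha$-approximation decides Hamiltonian Path. □

For example, for the decision problem under $C(x)=x^2+e^x$, one can take $K=4$, $\Delta=3$ and $b=1/(3W+1)$.

**Remark 3.** Under quadratic cost, only means and variances enter (1). The Gamma distributions may then be replaced by any others with the same two moments. This gives NBK's statement for quadratic cost with general distributions.

## Discussion

The proof consists of one instance, one lemma on binary digits and one moment estimate. The saving is largest for Theorem 2 and the two corollaries. For Theorem 3 on its own, NBK's Subset Sum argument is already short, and our gain there is that a second construction is no longer needed.

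The scale $\Delta$ may have polynomially many bits. So the same proofs exclude approximation within a factor $2^n$ in Corollary 2, and in Corollary 1 under NBK's slope hypothesis, unless P = NP.

NBK's instances for general paths have two features that their statements do not require: the graphs are acyclic, and the Gamma widths are constants. Our width $b$ depends on the instance. Acyclicity can be recovered, because the proof of Corollary 2 uses only positive integer edge lengths and the hardness of detecting a path of length exactly $W$. It therefore also applies to NBK's chain graph for a Subset Sum instance with positive numbers $x_1,\dots,x_n$ and target $B$, using parallel edges of lengths $1$ and $1+x_i$ and $W=n+B$.
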